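# Sequential Detection of Interacting Faults When Failed Subsystems Lie: The Optimal Delay Is a Quickest Flow Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the interacting fault model, two neighboring subsystems observe a shared stream that changes when either of them fails. Existing procedures for this model trust a failed subsystem to keep reporting correctly. We let failed subsystems lie and collude, with no bound on their number. The graph has bounded degree, the densities are known, and the failure times are independent and geometric with hazard $\rho$. We determine the optimal delay as $\rho$ and the false alarm probability $\alpha$ tend to zero, at any relative rate and uniformly over graphs. Apart from an explicit contribution of the prior, it is the time needed to send $(1\pm o(1))\log(1/(\alpha\rho))$ units of fluid from the failed subsystem into the surviving network. Edges carry fluid at their Kullback–Leibler rates, and each subsystem absorbs $\log(1/\rho)$ units. When $\log(1/\rho)\ll\log(1/\alpha)\ll1/\rho$, fast detection on an infinite graph ends at the site percolation threshold. On a fixed finite graph with a trusted base station, and with $\log(1/\rho)\ll\log(1/\alpha)$, a bounded number of messages between neighbors attains the optimum, even if failed relays forge messages.

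## I. INTRODUCTION

A sensor network can find its faulty members by comparing neighbors. The results of those comparisons, however, are reported by the sensors under suspicion. This paper asks how quickly a fault can be identified when nothing said by a failed subsystem can be believed.

**Single faults.** Suppose one stream changes from density $f_0$ to $f_1$ at a geometric time with fixed hazard $\rho$. At false alarm level $\alpha\to0$, the optimal delay is asymptotic to $|\log\alpha|/(q_1+d)$, where $q_1=D(f_1\|f_0)$ and $d=-\log(1-\rho)$ [3].

**Multiple interacting faults.** Rajagopal, Nguyen, Ergen and Varaiya [1] give each subsystem a private stream, and each pair of neighbors a shared stream that changes at the earlier of their failure times. They ask how shared information can reduce the delay, study two subsystems, and leave general graphs open. Amini and Nguyen [2] treat general graphs with fixed geometric priors and bounded log-likelihood ratios. In that setting, the optimal first-order delay for an individual fault depends only on its private stream and its prior.

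**Faults that lie.** Both works require truthful data from failed subsystems. If failure can affect a processor, or is the result of an intrusion, a private stream can be faked. A shared stream is harder to fake because it has a second witness. That witness may also have failed, so its neighbors must vouch for it, and their neighbors for them. We show that this chain of testimony has an exact information rate.

### A. Contributions

Put $L=\log(1/\alpha)$ and $h=\log(1/\rho)$. A healthy subsystem $i$ can be blamed wrongly if its neighbors fail and conceal it. Their failures show on their other edges. On each such edge, either the noise must hide the change, at a cost of one Kullback–Leibler divergence per sample, or the next subsystem must fail too, at a cost of $h$. Costs here are negative log-probabilities. The cheapest such explanation is a minimum cut in space and time, which is dual to a flow out of $i$.

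Theorem 1 shows that, as $\alpha,\rho\to0$, a valid rule must wait until this flow, together with a prior term, reaches about $L+h$, unless the prior alone justifies an alarm. Theorems 2 and 3 give a matching rule that works against every attack. These results are uniform over finite and infinite graphs of bounded degree, and they allow further failures during detection. Private streams do not enter the answer, whereas distant shared streams can determine it.

Theorem 4 removes the need for direct reports, for a fixed finite graph with a base station and $h=o(L)$. Corollary 1 gives the percolation threshold and the minimax mean delay on infinite graphs when $h\ll L\ll1/\rho$.

### B. Related work

Byzantine quickest detection was studied in [4], [5], and its first-order optimum was found by Huang, Huang and Lin [6]. These papers concern a single change and a fixed minority of compromised sensors. Here the compromises are the changes to be detected, and every fallible subsystem is eventually compromised.

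Diagnosis from tests by possibly faulty neighbors goes back to Preparata, Metze and Chien [7]. Alon, Mossel and Pemantle [8] show that, for a fixed worst-case corrupt set, identification needs a truthful majority and a form of expansion. Alweiss [9] treats noisy tests. Noisy trust observations have also been used to identify a fixed set of malicious agents [10]. Our failures are random and arrive one after another, which is why neither a majority nor expansion is needed.

Several tools are borrowed. We use Page's CUSUM [11], and our lower bound builds on the change of measure argument of Lai [12]. Flows over time are due to Ford and Fulkerson [13]; see [14] for quickest flows. Levien and Aiken [15] used maximum flow as an attack-resistant measure of trust. To our knowledge, the identification of an optimal detection delay with a flow time is new.

### C. Paper organization

Section II gives the model. Section III states the lower bound, and Section IV gives the procedures. Examples and discussion are in Sections V and VI. Proofs are in Section VII and the Appendix.

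## II. PROBLEM STATEMENT AND NOTATION

Let $G=(V,E)$ be a finite or countable graph with degrees at most $\Delta$, where $\Delta\ge2$. A possibly empty set $V_0$ of *references* never fails, and we set $\lambda_j=\infty$ on $V_0$. The other subsystems are *fallible*. They have independent failure times $\lambda_j$ with law $\pi(k)=\rho(1-\rho)^{k-1}$, $k\ge1$. Subsystem $j$ is *healthy* at time $t$ if $t<\lambda_j$.

Both endpoints of an edge $e=jl$ observe the same stream $Z_e(t)$. Its density is $f_0^e$ before $\lambda_e=\lambda_j\wedge\lambda_l$ and $f_1^e$ from then on. Subsystem $j$ may also have a private stream, with arbitrary laws before and after $\lambda_j$. Given $\lambda$, all samples are independent.

The pairs $(f_0^e,f_1^e)$ come from a fixed finite list, and
$$q_0(e)=D(f_0^e\|f_1^e),\qquad q_1(e)=D(f_1^e\|f_0^e)$$
are positive and finite. Let $q_*$ and $q^*$ be the smallest and largest of these numbers. Write $r_e(t)=\log(f_1^e/f_0^e)(Z_e(t))$.

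At each time, every subsystem reports its observations to a monitor. Healthy subsystems report truthfully. An *attack* $\sigma$ chooses the reports of failed subsystems. It may be randomized and may depend on all failure times and all samples, including future ones. It cannot alter what a healthy subsystem observes. A missing report is replaced by a default value.

Fix a fallible subsystem $i$, and put
$$L=\log(1/\alpha),\qquad h=\log(1/\rho),\qquad M=L+h,\qquad d=-\log(1-\rho).$$
Unless stated otherwise, limits are taken as $\alpha\to0$ and $\rho\to0$, with no relation between them. They are uniform in $G$, $V_0$, $i$ and the private streams, for fixed $\Delta$ and a fixed list of densities.

### A. Performance metrics

A rule for $i$ is a stopping time $\tau$ of the reports, possibly randomized.

**Definition 1** (False alarm class and delay). *The class $\mathcal C(\alpha)$ consists of the rules with $\mathbb P^\sigma(\tau<\lambda_i)\le\alpha$ for every attack $\sigma$. The minimax mean delay is*
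$$D^*=\inf_{\tau\in\mathcal C(\alpha)}\sup_\sigma\mathbb E^\sigma(\tau-\lambda_i)^+.$$

### B. Flows over time

**Definition 2** (Cuts). *A cut on $[k,n]$ is a map $u:V\to\{k,\dots,n+1\}$ such that $u_i=k$ and the set $A(u)=\{j\ne i:u_j\le n\}$ is finite and contains no reference. The pair $(jl,t)$ is cut if $u_j\wedge u_l\le t<u_j\vee u_l$. For capacities $c_e(t)\ge0$, put*
$$C_c(u)=h|A(u)|+\sum_{(e,t)\text{ cut}}c_e(t),\qquad F_c(k,n)=\min_u C_c(u).\tag{1}$$

Discarding the part of $A(u)$ that is not connected to $i$ within $A(u)\cup\{i\}$ cannot increase the cost. Hence the minimum is attained, and it is unchanged if $G$ is replaced by a large enough ball around $i$.

The number $F_c(k,n)$ is also the largest amount of fluid that $i$ can send during $[k,n]$ under the following rules.

- At time $t$, edge $e$ carries up to $c_e(t)$ units, instantly and in either direction.
- Fluid may wait at vertices.
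- At the end, each fallible vertex holds at most $h$ units. A reference may hold any amount.

Indeed, form the network with vertices $(j,t)$, source $(i,k)$, arcs $(j,t)\to(j,t+1)$ of infinite capacity, and arcs of capacity $h$ or $\infty$ from $(j,n)$ to a sink for $j\ne i$. Add the edges of $G$ at each time. Its finite cuts are those of Definition 2, so the max-flow min-cut theorem applies.

Call $(e,t)$ *live* if every endpoint of $e$ other than $i$ is healthy at time $t$. Put $q_e=q_1(e)$ if $i\in e$, and $q_e=q_0(e)$ otherwise. From now on, $c$ denotes the *nominal capacities*
$$c_e(t)=q_e\,\mathbb I\big((e,t)\text{ is live}\big).$$

**Definition 3** (Quickest flow time). *For $x>0$, let*
$$T(x)=\min\{n\ge\lambda_i:\ F_c(\lambda_i,n)+d(n-\lambda_i)\ge xM\ \text{ or }\ d(n-\lambda_i)\ge xL\},$$
*and let $D(x)=T(x)-\lambda_i$.*

These variables depend only on the failure times. The terms containing $d$ are the evidence supplied by the prior.

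## III. LOWER BOUND FOR ARBITRARY RULES

Let $\sigma_0$ be the attack in which failed subsystems report shared samples truthfully and replace private samples by fresh pre-change samples.

**Theorem 1** (Delay lower bound). *In the model of Section II, for every $\epsilon\in(0,1)$,*
$$\sup_{\tau\in\mathcal C(\alpha)}\mathbb P^{\sigma_0}\big(\tau<T(1-\epsilon)\big)\to0,\qquad D^*\ge(1-o(1))\,\mathbb E D(1-\epsilon).$$

Thus the possibility of lies about shared streams forces the delay, even when no such lie is told. The proof uses only causal attacks in which adjacent failed subsystems cooperate.

## IV. THE FLOW RULE

The monitor does not know which pairs are live, so it must obtain capacities from the reports. On edges away from $i$, we use the negative evidence that CUSUM discards when it is reset to zero. This accumulates at rate $q_0(e)$ before the change. After the change, its total has an exponential tail for as long as one endpoint is healthy.

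Let $\tilde r_e(t)$ be the larger of the log-likelihood ratios of the two reports on $e$. Then
$$\tilde r_e(t)\ge r_e(t)\ \text{ if some endpoint is healthy, with equality if both are.}\tag{2}$$
Put $b=4h$ and
$$W_e(0)=0,\qquad W_e(t)=\big(W_e(t-1)+\tilde r_e(t)\big)^+,\qquad s_e=\inf\{t:W_e(t)\ge b\}.$$
We say that $e$ *closes* at time $s_e$.

Fix a candidate failure time $k$, and let $t\ge k$. For $i\notin e$, define
$$\hat c^k_e(t)=\big(W_e(t-1)+\tilde r_e(t)\big)^-\,\mathbb I(t<s_e),$$
where $y^-=\max(-y,0)$. For $i\in e$, let $S_e^k(t)=\sum_{v=k}^t\tilde r_e(v)$ and $\bar S_e^k(t)=\max_{k-1\le v\le t}S_e^k(v)$, and define
$$\hat c_e^k(t)=\big(\bar S_e^k(t)-\bar S_e^k(t-1)\big)\,\mathbb I\Big(s_e\ge k,\ \min_{k\le v\le t}S_e^k(v)>-b\Big).$$
For fixed $\eta\in(0,1/2]$, the *flow rule* is
$$\nu=\min\Big\{n:\ \max_{k\le n}\big[F_{\hat c^k}(k,n)+d(n-k)\big]\ge(1+\eta)M\ \text{ or }\ dn\ge(1+\eta)L\Big\}.\tag{3}$$

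### A. Performance analysis: false alarm

**Theorem 2** (False alarm). *There are $\alpha_0,\rho_0>0$, depending only on $\eta$, $\Delta$ and the list of densities, such that $\nu\in\mathcal C(\alpha)$ whenever $\alpha\le\alpha_0$ and $\rho\le\rho_0$.*

### B. Performance analysis: detection delay

**Theorem 3** (Delay of the flow rule). *In the model of Section II,*
$$\sup_\sigma\mathbb P^\sigma\big(\nu>T(1+2\eta)\big)\to0,\qquad \sup_\sigma\mathbb E^\sigma(\nu-\lambda_i)^+\le(1+o(1))\,\mathbb E D(1+2\eta).$$

Theorems 1–3 place the optimal detection time between $T(1-\epsilon)$ and $T(1+\epsilon)$, in probability and in mean delay, for every $\epsilon\in(0,1)$. The tolerance is on the amount of fluid. The time $T(x)$ can jump at a level where the reachable part of the network fills up.

### C. Finitely many messages through untrusted relays

Now let $G$ be finite, with a single reference $o$ that serves as the monitor. Messages travel only along edges. A recipient knows which neighbor sent a message, but cannot verify where it originated. Failed subsystems may send anything.

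Put $\delta=\eta/4$, $a=\sqrt{hL}$ and $w=\lceil2a/q_*\rceil$. Each healthy endpoint of $e$ computes the local alarm time
$$t_e=\min\Big\{t:\ \max_{1\le s\le t}\sum_{v=s}^t\big(r_e(v)+(1-\delta)q_0(e)\big)\ge a\Big\}.$$
A healthy subsystem keeps a list of claims and acts as follows.

1. For each incident edge $e$, it lists CHANGE$(e)$ at time $t_e$.
2. Suppose it first lists CHANGE$(e)$ at time $s$, by any route, and $e$ is incident to it. It lists RETRACT$(e)$ at the first $t>s$ with $\sum_{v=s+1}^t(r_e(v)-(1-\delta)q_1(e))\le-a$.
3. A claim sent to it over $e$ at time $t$ is listed at time $t+w$, provided that $t_e>t+w$.
4. It sends each claim to its neighbors when it first lists that claim.

Let $\hat t_e$ and $\hat z_e$ be the times at which $o$ first lists CHANGE$(e)$ and RETRACT$(e)$. Put
$$\bar c_e(t)=\begin{cases}q_e\,\mathbb I(t<\hat t_e),& i\notin e,\\ q_e\,\mathbb I(\hat t_e\le t<\hat z_e),& i\in e,\end{cases}\qquad \bar\nu=\min\{n:F_{\bar c}(1,n)+dn\ge(1+\eta)L\}.$$

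**Theorem 4** (Untrusted relays). *Fix a finite graph with $V_0=\{o\}$, and let $\rho\to0$ with $h/L\to0$. A healthy subsystem sends at most $2|E|$ claims to each neighbor in its lifetime. Eventually $\bar\nu$ has false alarm probability at most $\alpha$ under every attack, and*
$$\sup_\sigma\mathbb P^\sigma\big(\bar\nu>T(1+2\eta)\big)\to0.$$
*The lower bound of Theorem 1 applies to every relay protocol with this false alarm guarantee.*

## V. EXAMPLES

**A distant bottleneck.** Suppose no other subsystem fails during the first $t$ samples from $\lambda_i$ on. Every cut then costs at least as much as the constant cut formed from its cheapest time slice. Hence
$$F_c(\lambda_i,\lambda_i+t-1)=\min_U\{h(|U|-1)+t\,\mathrm{cap}(U)\}.$$
Here $U\ni i$ ranges over finite sets without references, and $\mathrm{cap}(U)$ is the nominal capacity leaving $U$.

On a healthy path from $i$ to a reference, with successive edges $e_0,e_1,\dots$, the flow reaches $M$ after about
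$$\max_m\frac{L+h-mh}{q_{e_m}}$$
samples. A weak edge can therefore control the delay from a distance of order $L/h$.

**Two subsystems.** For the two-subsystem graph of [1], with no reference, $F_c\le h$. If $h=o(L)$, then $D^*\sim L/\rho$. A rule that ignores all reports attains this delay.

**Percolation.** Let $G$ be infinite and connected, with no references. Write $\lambda_j=\lceil\omega_j/d\rceil$, where the $\omega_j$ are independent unit exponentials. For $s\ge0$, keep the edges whose endpoints other than $i$ satisfy $\omega_j>s$, and give them capacities $q_e$. Let $\Gamma(s)$ be the least capacity leaving a finite set that contains $i$, and put $\Gamma=\Gamma(\omega_i)$. Let $\vartheta(p)$ be the probability that $i$ lies in an infinite open cluster in site percolation with parameter $p$.

**Corollary 1.** *Fix such a graph, and let $\rho\to0$, $h/L\to0$ and $\rho L\to0$. For each $x>0$, almost surely,*
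$$\frac{D(x)}L\to\frac x\Gamma\ \text{ on }\{\Gamma>0\},\qquad \frac{\rho D(x)}L\to x\ \text{ on }\{\Gamma=0\}.$$
*Moreover,*
$$\mathbb P(\Gamma>0)=\int_0^1\frac{\vartheta(p)}p\,dp,\qquad D^*\sim\frac L\rho\Big(1-\int_0^1\frac{\vartheta(p)}p\,dp\Big).$$

A fault at time $s/\rho$ has a positive limiting probability of detection in time $O(L)$ if $e^{-s}$ exceeds the site percolation threshold $p_c$. If $e^{-s}<p_c$, it needs time of order $L/\rho$. On the $\Delta$-regular tree, $p_c=1/(\Delta-1)$. For large $\Delta$, fast detection there remains possible after almost all subsystems have become liars.

## VI. DISCUSSION

When failed subsystems can lie, the first-order value of the data lies entirely in the shared streams, and it is measured by a flow. Edges at the suspect contribute $D(f_1\|f_0)$, as evidence that a change occurred. All other edges contribute $D(f_0\|f_1)$, as evidence that the witnesses are healthy.

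The results are first-order and assume independent failures with a common small hazard. They do not cover an attacker who chooses failure times or controls the stream seen by a healthy neighbor. Streams shared by more than two subsystems remain open. So does the optimum with untrusted relays when $h$ is comparable to $L$.

## VII. PROOFS

### A. Technical conventions

The letter $K_0$ denotes constants that may change from line to line. They depend only on $\Delta$, the list of densities and the fixed tolerances.

For each edge, take independent i.i.d. sequences $\xi_e^0$ and $\xi_e^1$ of pre-change and post-change log-likelihood ratios, independent of $\lambda$. Realize the samples so that
$$r_e(t)=\xi_e^0(t)\quad(t<\lambda_e),\qquad r_e(t)=\xi_e^1(t-\lambda_e+1)\quad(t\ge\lambda_e).$$

We use two elementary facts. First, $d(\lambda_j-1)$ is stochastically smaller than a unit exponential for fallible $j$. Second, $G$ has at most $\Delta^{2m}$ subtrees with $m$ edges that contain $i$, since each is traced by a walk of length $2m$. Lemmas 1–3 are in the Appendix.

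### B. Proof of Theorem 1

Let $\tau\in\mathcal C(\alpha)$, and let $H=\{\lambda_j\le\lambda_i\text{ for all neighbors }j\text{ of }i\}$.

**No surviving neighbor.** Put $m=\lceil(1-\epsilon)L/d\rceil$, so that $T(1-\epsilon)\le\lambda_i+m$. On $H$, increasing $\lambda_i$ by $m$ does not change the law of the reports under $\sigma_0$. Since $\pi(k)=e^{dm}\pi(k+m)$,
$$\mathbb P^{\sigma_0}(H,\ \tau<\lambda_i+m)\le e^{dm}\alpha\le e^d\alpha^\epsilon.\tag{4}$$

**The attacks.** For a finite set $A$ of fallible subsystems other than $i$, define an attack $\sigma_A$. In this experiment, denote the true failure times by $\mu$. Each $j\in A$ draws an independent $g_j\sim\pi$ and adopts the pretended failure time $\lambda'_j=\mu_j+g_j$. For the other $j\ne i$, put $\lambda_j'=\mu_j$.

On an edge $jl$ inside $A$, from time $\mu_j\vee\mu_l$ on, both endpoints report a common simulated stream with change time $\lambda_j'\wedge\lambda_l'$. In all other respects $\sigma_A$ agrees with $\sigma_0$. Under each of these attacks, the private reports have a fixed law and are independent of the failure times and shared reports.

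**Change of measure.** Call $\lambda$ *eligible* if $\lambda\notin H$ and $T(1-\epsilon)>\lambda_i$. For such $\lambda$, put $k=\lambda_i$ and $n=T(1-\epsilon)-1$. By Lemma 2(a), there is a rooted minimum cut $u$ on $[k,n]$. Choose the first in a fixed enumeration, and put $A=A(u)$ and $K=C_c(u)-h|A|$. Then
$$h|A|+K+d(n-k)<(1-\epsilon)M,\qquad u_j<\lambda_j\quad(j\in A).\tag{5}$$
Since $A\cup\{i\}$ is connected, at most $2\Delta^{2M/h}$ sets $A$ can occur.

Let $P_\lambda$ be the law of the reports through time $n$ under $\sigma_0$, given $\lambda$. Let $Q_\lambda$ be their law under $\sigma_A$, given
$$\mu_j=u_j\ \ (j\in A),\qquad \lambda'_j=\lambda_j\ \ (j\ne i),\qquad \mu_i>n.$$
Both are product laws over the pairs $(e,t)$, and they differ exactly at the live cut pairs. To see this, consider each kind of edge.

- On $ij$, the cut times are post-change under $P_\lambda$. Under $Q_\lambda$ they are pre-change exactly when live. The laws agree at other times.
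- On an edge not containing $i$, the cut times are post-change under $Q_\lambda$. Under $P_\lambda$ they are pre-change exactly when live. The laws agree at earlier times by (5). Later times occur only for edges inside $A$, where the simulation makes them agree.

Thus $\log(dP_\lambda/dQ_\lambda)$ is a sum of at most $M/q_*$ independent terms, with total $P_\lambda$-mean $K$. The terms have finitely many possible laws, all integrable. By the $L^1$ law of large numbers, the sum exceeds $K+\epsilon M/2$ with probability $o(1)$, uniformly in $\lambda$. Therefore
$$P_\lambda(k\le\tau\le n)\le o(1)+e^{K+\epsilon M/2}Q_\lambda(k\le\tau\le n).\tag{6}$$

The prior satisfies
$$\pi(k)=\rho e^{d(n-k+1)}\,\mathbb P(\mu_i>n),\qquad \pi(\lambda_j)\le e^h\pi(u_j)\pi(\lambda_j-u_j).$$
Using (5) and $\rho e^M=1/\alpha$, we obtain
$$e^{K+\epsilon M/2}\,\pi(k)\prod_{j\in A}\pi(\lambda_j)\le\frac{e^{d-\epsilon M/2}}\alpha\,\mathbb P(\mu_i>n)\prod_{j\in A}\pi(u_j)\pi(\lambda_j-u_j).\tag{7}$$

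**Summing over failure times.** In the experiment with attack $\sigma_A$, let $B_{A,k}$ be the event that all of the following hold:

- the vector with $i$th coordinate $k$ and other coordinates $\lambda'$ is eligible;
- its chosen cut has $A(u)=A$ and $u_j=\mu_j$ on $A$;
- its deadline $n$ satisfies $k\le\tau\le n<\mu_i$.

The failure times outside $A\cup\{i\}$ have the same law in both experiments. Integrating (6) and applying (7) gives
$$\mathbb P^{\sigma_0}\big(H^c,\ \lambda_i\le\tau<T(1-\epsilon)\big)\le o(1)+\frac{e^{d-\epsilon M/2}}\alpha\sum_A\sum_k\mathbb P^{\sigma_A}(B_{A,k}).\tag{8}$$

On $B_{A,k}$, some neighbor $j$ of $i$ has $\lambda_j'>k$. It satisfies $\mu_j\ge k$, and the pairs $(ij,t)$ with $k\le t<\mu_j\wedge\tau$ are live and cut. Hence
$$0\le(\mu_j\wedge\tau)-k\le M/q_*.$$
A given outcome therefore lies in $B_{A,k}$ for at most $\Delta(M/q_*+1)$ values of $k$. Each such outcome is a false alarm. The last term of (8) is consequently at most
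$$2\Delta^{2M/h+1}(M/q_*+1)\,e^{d-\epsilon M/2},$$
which tends to zero because $h\to\infty$.

Together with (4) and $\mathbb P^{\sigma_0}(\tau<\lambda_i)\le\alpha$, this proves the first assertion. It follows that
$$\mathbb E^{\sigma_0}(\tau-\lambda_i)^+\ge\mathbb ED(1-\epsilon)-o(1)\|D(1-\epsilon)\|_\infty,$$
and Lemma 3 gives the second. ∎

### C. Proof of Theorem 2

Fix $k$. We bound the flow that any attack can produce while $i$ is healthy.

For each edge, let $N_e^1$ be the first $m$ with $\sum_{v=1}^m\xi_e^1(v)\ge b$. If $i\notin e$, put
$$N_e=N_e^1,\qquad Y_e=\sup_{m\ge0}\Big(-\sum_{v=1}^m\xi_e^1(v)\Big).$$
If $i\in e$, consider the walk $\sum_{v=k}^{k+m-1}\xi_e^0(v)$, $m\ge0$. Let $Y_e$ be its supremum, let $N_e^0$ be the first $m$ at which it is at most $-b$, and put $N_e=N_e^0\vee N_e^1$. The pairs $(N_e,Y_e)$ are independent of each other and of $\lambda$.

Put $\lambda_i^k=k$ and $\lambda_j^k=\lambda_j$ for $j\ne i$. Call $e=jl$ *bad* if both endpoints are fallible and $|\lambda_j^k-\lambda_l^k|<N_e$. Let $A\cup\{i\}$, with $i\notin A$, be the component of $i$ formed by bad edges. Put
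$$\Phi_k=h|A|+\sum_{e\text{ meeting }A\cup\{i\}}Y_e.$$
This variable does not depend on $\lambda_i$ or on the attack.

**A moment bound.** Choose $\theta<1$ with $\theta(1+\eta)=1+\eta/2$. Fix a tree containing $i$, and expose its failure times outward from $i$. Given the sequences $\xi$, all its edges are bad with probability at most $\prod_e2\rho N_e$.

Lemma 1(a), Lemma 1(b) and Hölder's inequality give $\mathbb E[N_ee^{\theta Y_e}]\le K_0h$. The expected number of bad trees with $m$ edges is thus at most $(K_0h\rho)^m$. So $A$ is almost surely finite for small $\rho$.

At most $\Delta(m+1)$ edges meet a tree with $m$ edges. Summing over the possible spanning trees of $A\cup\{i\}$ gives, for small $\rho$,
$$\mathbb Ee^{\theta\Phi_k}\le(1-\theta)^{-\Delta}\sum_{m\ge0}\big(K_0h\rho^{1-\theta}\big)^m\le2(1-\theta)^{-\Delta}.\tag{9}$$

**A pathwise bound.** We claim that, under every attack,
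$$F_{\hat c^k}(k,n)\le\Phi_k\qquad\text{whenever }k\le n<\lambda_i.\tag{10}$$

First let $e=jl$ with $i\notin e$. The CUSUM recursion gives
$$\sum_{v=s}^t\big(W_e(v-1)+\tilde r_e(v)\big)^-=W_e(t)-W_e(s-1)-\sum_{v=s}^t\tilde r_e(v).\tag{11}$$
The left side increases only at times $t$ with $W_e(t)=0$. Taking $s=\lambda_e$ and using (2), the total capacity during $[\lambda_j\wedge\lambda_l,\lambda_j\vee\lambda_l)$ is at most $Y_e$. If $e$ has a fallible endpoint and is not bad, it closes by time $\lambda_e+N_e-1<\lambda_j\vee\lambda_l$. In that case its total capacity from $\lambda_e$ on is at most $Y_e$.

Next let $e=ij$, and consider times in $[k,n]$. Before $\lambda_j$ both reports are true, so the total capacity at those times is at most $Y_e$. If $e$ is not bad, there is no further capacity. Indeed, either $\lambda_j\le k-N_e$, and $e$ closed before $k$, or $\lambda_j\ge k+N_e$, and $S_e^k$ falls to $-b$ before any time in $[\lambda_j,n]$.

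Take $u_j=(\lambda_j\vee k)\wedge(n+1)$ for $j\in A$, and $u_j=n+1$ outside $A\cup\{i\}$. Edges leaving $A\cup\{i\}$ are not bad. By the two preceding paragraphs, each edge meeting $A\cup\{i\}$ contributes at most $Y_e$ to this cut. Other edges contribute nothing. This proves (10).

**Conclusion.** A false alarm from the first condition in (3) requires some $k<\lambda_i$ with
$$\Phi_k+d(\lambda_i-1-k)\ge(1+\eta)M.$$
Given $\lambda_i>k$, the second summand is stochastically smaller than a unit exponential. By (9), the probability of such a false alarm is at most
$$\sum_{k\ge1}(1-\rho)^kK_0e^{-(1+\eta/2)M}\le K_0\,\alpha\,e^{-\eta M/2}.$$
The second condition in (3) contributes at most $\alpha^{1+\eta}$. The sum is at most $\alpha$ for small $\alpha$. ∎

### D. Proof of Theorem 3

Put $k=\lambda_i$, $n=T(1+2\eta)$ and $F=F_c(k,n)$. If $d(n-k)\ge(1+2\eta)L$, then $\nu\le n$. Otherwise $F+d(n-k)\ge(1+2\eta)M$. With $\delta=\eta/3$, it then suffices to show that, with probability tending to one,
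$$F_{\hat c^k}(k,n)\ge(1-\delta)F-\delta M,\tag{12}$$
because $(1-\delta)(1+2\eta)-\delta\ge1+\eta$.

**A maximum flow on few edges.** Given $\lambda$, choose a nominal maximum flow that minimizes the total amount carried along edges of $G$. Let $E^*$ be the set of edges it uses. Let $R$ consist of $i$ and all vertices that send fluid.

If a sender $j\ne i$ could hold more fluid at the end, we could stop part of a flow path at $j$ and reduce the total. So no reference sends fluid, and every vertex of $R\setminus\{i\}$ ends with $h$ units. All this fluid enters through fallible neighbors of $i$. Hence $R$ is connected and
$$h(|R|-1)\le q^*\sum_{j\sim i,\ j\notin V_0}\lambda_j.$$

With probability at least $1-2\rho$, every fallible $j$ satisfies
$$d(\lambda_j-1)\le h+2\,\mathrm{dist}(i,j)\log\Delta.$$
Condition on such a $\lambda$. Then $|R|\le K_0/\rho$, and so $\lambda_j\le K_0/\rho^2$ on $R$. Consequently $\sum_{e\in E^*}\lambda_e\le K_0\rho^{-3}$.

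Since $e^{-b}=\rho^4$, Lemma 1(a) shows that the following event $J$ has conditional probability at least $1-K_0\rho$: no $e\in E^*$ closes before $\lambda_e$, and on each edge at $i$ all partial sums of $\xi_e^1$ exceed $-b$.

**Removing the attack.** Define capacities $c^\circ$ that vanish except at live pairs with $e\in E^*$. At those pairs, compute them as in Section IV, using $r_e$ in place of $\tilde r_e$ and omitting the indicators.

On $J$, every cut satisfies $C_{\hat c^k}(u)\ge C_{c^\circ}(u)$. For edges of $E^*$ away from $i$, the two capacities agree at live times. For edges at $i$, the live cut times form an initial segment of $[k,n]$. The capacities on that segment sum to a running maximum, and (2) applies.

**All cuts at once.** Work in the graph $(V,E^*)$, and let $C^*(u)$ be the nominal cost there. This graph carries the chosen flow, so $C^*(u)\ge F$. By Lemma 2(a), it suffices to bound $C_{c^\circ}$ on its rooted cuts.

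Choose $\theta$ from Lemma 1(c) with tolerance $\delta/2$, and fix a rooted cut $u$. The live cut times of an edge form an interval. If this interval has length $\ell\ge1$ and $i\notin e$, then (11), applied to the true samples, and Lemma 1(a) give
$$\mathbb E\exp\Big(-\theta\sum_{t:\,(e,t)\text{ cut}}c_e^\circ(t)\Big)\le(1-\theta)^{-1}e^{-\theta(1-\delta/2)q_e\ell}.$$
Here we used that the CUSUM value before the interval is independent of the samples within it. There are at most $\Delta|A(u)|$ such edges. For $i\in e$, the same bound holds without the factor $(1-\theta)^{-1}$, since the running maximum is at least the final sum.

For large $h$, we have $(1-\theta)^{-\Delta}\le e^{\theta\delta h/2}$. Independence across edges then gives
$$\mathbb Ee^{-\theta C_{c^\circ}(u)}\le e^{-\theta(1-\delta/2)C^*(u)}.$$
By Markov's inequality and Lemma 2(b),
$$\mathbb P\big(\exists\text{ rooted }u:\ C_{c^\circ}(u)<(1-\delta)C^*(u)-\delta M\big)\le e^{-\theta\delta M}\sum_{u\text{ rooted}}e^{-\theta\delta C^*(u)/2}\le2e^{-\theta\delta M}.$$
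This proves (12), simultaneously for all attacks.

**Mean delay.** Always $\nu\le2L/d+1$. If $i$ has no reference neighbor, the event $\{\nu>n\}$ therefore contributes $o(L/d)$. This is negligible by Lemma 3.

Suppose $i$ has a reference neighbor $o$. With probability at least $1-2\rho^3$, the edge $io$ does not close before $\lambda_i$ and its post-change walk stays above $-b$. Every cut contains this edge at all times. So on this event $\nu-\lambda_i\le N$, where $N$ is the passage time of that walk to $2M$. By Lemma 1(b),
$$\mathbb E^\sigma[(\nu-\lambda_i)^+;\,\nu>n]\le\|N\|_2\,\mathbb P^\sigma(\nu>n)^{1/2}+2\rho^3(2L/d+1)=o(M).$$
This is again negligible by Lemma 3. ∎

### E. Proof of Theorem 4

There are only $2|E|$ claims, which gives the message bound. For the lower bound, a monitor with direct reports can simulate any relay protocol on the reported data. In the simulation, failed subsystems run their programs on falsified inputs, which is an admissible relay attack. The simulated rule lies in $\mathcal C(\alpha)$, so Theorem 1 applies.

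Here $\delta=\eta/4$. Put $g=|V|w$, and note that $h=o(a)$ and $g=o(L)$.

**False alarm.** Suppose $\bar\nu=n<\lambda_i$. Necessarily $n\le n_0=\lceil2L/d\rceil$.

Let $B_t$ be the set of vertices joined to $o$ by a path that avoids $i$, whose vertices are healthy at time $t+g$, and whose edges satisfy $t_e>t+g$. These sets decrease in $t$ and contain $o$. Steps 3 and 4 give the following *delivery property*: if $l\in B_t$, a claim listed by $l$ or $o$ by time $t$ is listed by both by time $t+g$.

Use the cut $u_j=\inf\{t\ge1:j\notin B_t\}\wedge(n+1)$. For $i\notin e$, define
$$U_e=\min\Big\{m\ge1:\sum_{v=1}^m\big(\xi_e^1(v)+(1-\delta)q_e\big)\ge a\Big\}.$$
For $i\in e$, define
$$U_e=\max_{1\le s\le n_0}\min\Big\{m\ge1:\sum_{v=s+1}^{s+m}\big(\xi_e^0(v)-(1-\delta)q_e\big)\le-a\Big\}.$$
We show that each edge has at most $2g+U_e$ cut times with positive capacity.

Let $e=jl$, with $i\notin e$ and $u_j<u_l$. These times form an interval $[u_j,t']$, and we may assume $t'\ge u_j+2g$. Since $l\in B_{t'}$ and $t'<\hat t_e$, the delivery property gives $t_e>t'-g\ge u_j+g$. Since $l\in B_{u_j}$ and $j\notin B_{u_j}$, subsystem $j$ has failed by time $u_j+g$. Thus $t_e\le u_j+g+U_e-1$, which gives the bound.

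Let $e=il$. The times form an interval $[\hat t_e,t']$, and we may assume $t'\ge\hat t_e+2g$. By the delivery property, $l$ first lists CHANGE$(e)$ at some time $s\le\hat t_e+g$ and has not listed RETRACT$(e)$ by time $t'-g$. Both endpoints are healthy through time $t'$. Hence $U_e>t'-g-s$, which gives the bound.

A false alarm therefore implies
$$\sum_eq_eU_e+d(\lambda_i-1)\ge(1+\eta)L-o(L).$$
The summands are independent. Since $\mathbb Ee^{\xi^0}=\mathbb Ee^{-\xi^1}=1$, Markov's inequality gives
$$\mathbb P(U_e>m)\le n_0e^{a-(1-\delta)q_em},\qquad n_0e^a=e^{o(L)}.$$
Taking exponential moments of order $1-2\delta$ bounds the false alarm probability by $\exp\{-(1-\eta/2)(1+\eta)L+o(L)\}$. This is eventually at most $\alpha$.

**Delay.** With probability tending to one, every edge satisfies $\lambda_e\le t_e\le\lambda_e+w$, and the sum in step 2 started at $t_e$ never falls to $-a$. Indeed, Lemma 1(c) and the maximal inequality bound the probability of an early alarm by $e^{h-\theta a}$, and that of a later fall by $e^{-\theta a}$. The law of large numbers handles late alarms.

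On this event, step 3 rejects every claim sent by a failed subsystem. So no healthy subsystem lists CHANGE$(e)$ before $t_e$, and none ever lists RETRACT$(e)$. Hence $\hat t_e\ge\lambda_e$ and $\hat z_e=\infty$.

Put $k=\lambda_i$, and let $B$ be the component of $o$ among the vertices healthy at time $k+g$. For each neighbor $l$ of $i$ in $B$, we have $\hat t_{il}\le k+g$.

Given a cut $u$ on $[1,n]$ with $n\ge k$, put $u'_j=u_j\vee k$ on $B$ and $u_j'=k$ elsewhere. A live cut pair of $u'$ at a time $t\ge k+g$ has all its endpoints other than $i$ in $B$. It is therefore cut by $u$, and $\bar c_e(t)=q_e$. Consequently
$$F_c(k,n)\le F_{\bar c}(1,n)+h|V|+q^*|E|g=F_{\bar c}(1,n)+o(L).$$
At $n=T(1+2\eta)$ we have $F_c(k,n)+dn\ge(1+2\eta)L$. Hence $\bar\nu\le n$ eventually. ∎

### F. Proof of Corollary 1

The capacities of finite sets take only finitely many values below any bound. So $\Gamma$ is attained by some finite set $U$. A subsystem with $\omega_j\le\omega_i$ has failed by time $\lambda_i$. The constant cut at $U$ therefore gives, for all $t\ge0$,
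$$F_c(\lambda_i,\lambda_i+t)\le h|U|+\Gamma\cdot(t+1).$$

Fix $\delta>0$, and let $t=O(L)$. Since $dL\to0$, eventually all subsystems with $\omega_j>\omega_i+\delta$ are healthy through time $\lambda_i+t$. Bounding each time slice of a cut gives
$$F_c(\lambda_i,\lambda_i+t)\ge\Gamma(\omega_i+\delta)\,(t+1).$$
The function $\Gamma(\cdot)$ is monotone and independent of the continuous variable $\omega_i$. So it is almost surely continuous at $\omega_i$. Since $h|U|=o(L)$ and $M\sim L$, both limits for $D(x)$ follow.

We have $\Gamma>0$ exactly when the retained edges contain an infinite path from $i$. The variable $p=e^{-\omega_i}$ is uniform on $(0,1)$, and given $p$ this event has probability $\vartheta(p)/p$.

Finally, $\rho D(x)/L$ is bounded, so $\rho\,\mathbb ED(x)/L\to x\,\mathbb P(\Gamma=0)$. This probability is at least $1/(\Delta+1)$, because $i$ may outlive all its neighbors. Apply Theorems 1–3 and let $\epsilon,\eta\to0$. ∎

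## APPENDIX

### A. Lemma 1

**Lemma 1.** *Let $S_m^0$ and $S_m^1$ be the partial sums of $\xi_e^0$ and $\xi_e^1$.*

*(a) Each of $\sup_mS_m^0$, $\sup_m(-S_m^1)$ and the CUSUM of $\xi_e^0$ at a fixed time satisfies $\mathbb P(Y\ge y)\le e^{-y}$. Hence $\mathbb Ee^{\theta Y}\le(1-\theta)^{-1}$ for $0<\theta<1$.*

*(b) For $y\ge1$ and fixed $p<\infty$, the passage times of $S^1$ and $-S^0$ to level $y$ have $L^p$ norm $O(y)$.*

*(c) For each $\delta\in(0,1)$, there is $\theta\in(0,1)$ such that, on all edges,*
$$\mathbb Ee^{\theta\xi_e^0(1)}\le e^{-\theta(1-\delta)q_0(e)},\qquad \mathbb Ee^{-\theta\xi_e^1(1)}\le e^{-\theta(1-\delta)q_1(e)}.$$

*Proof:* Part (a) is the maximal inequality for the martingales $e^{S_m^0}$ and $e^{-S_m^1}$, with time reversal for the CUSUM. For (b), both $\mathbb P(S_m^1<y)$ and $\mathbb P(-S_m^0<y)$ are at most $e^{y/2}\beta^m$, where $\beta=\int\sqrt{f_0^ef_1^e}<1$. For (c), the two log-moment generating functions are finite on $[0,1]$, with right derivatives $-q_0(e)$ and $-q_1(e)$ at zero. Uniformity holds because the list of densities is finite. ∎

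### B. Lemma 2

Fix $\lambda$ and $[k,n]$. Call a cut $u$ *rooted* if $A(u)\cup\{i\}$ has a spanning tree, rooted at $i$, with the following property: if $j$ has parent $p$, then $u_p\le u_j$ and $(pj,u_j)$ is live.

**Lemma 2.** *(a) For every cut $u$, there is a rooted cut $u'$ with $A(u')\subseteq A(u)$ whose live cut pairs are all cut by $u$.*

*(b) For fixed $\gamma>0$ and all large $h$, uniformly in $G,\lambda,k,n$,*
$$\sum_{u\text{ rooted}}e^{-\gamma C_c(u)}\le2.$$

*Proof:* (a) Grow a tree from $i$, with $u_i'=k$. Consider triples $(p,j,t)$ with $p$ in the tree, $j$ outside it, $u_p'\vee u_j\le t\le n$ and $(pj,t)$ live. Choose one with least $t$, attach $j$ to $p$, and put $u_j'=t$. Only vertices of $A(u)$ can be attached, so the process ends. Put $u'=n+1$ on the remaining vertices. The chosen times are nondecreasing, $u'\ge u$, and $u'$ is rooted.

Suppose $(jl,t)$ is live and $u_j'\le t<u_l'$. Then $u_j\le t$. If also $u_l\le t$, the triple $(j,l,t)$ would have forced $u'_l\le t$. So $u$ cuts this pair.

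(b) A tree edge $pj$ is live throughout $[u_p,u_j)$. Hence $C_c(u)\ge h|A(u)|+q_*\sum_{pj}(u_j-u_p)$. The tree and these nonnegative differences determine $u$. The sum is therefore at most
$$\sum_{m\ge0}\Big(\frac{\Delta^2e^{-\gamma h}}{1-e^{-\gamma q_*}}\Big)^m,$$
which is at most 2 for large $h$. ∎

### C. Lemma 3

**Lemma 3.** *Fix $x>0$. Both $\mathbb ED(x)$ and $\|D(x)\|_\infty$ are of order $L/d$ if $i$ has no reference neighbor, and of order $M$ otherwise.*

*Proof:* Always $D(x)\le xL/d+1$. Without a reference neighbor, all neighbors of $i$ have failed by time $\lambda_i$ with probability at least $1/(\Delta+1)$. Then $F_c=0$ and $D(x)\ge xL/d$.

With a reference neighbor,
$$q_*(t+1)\le F_c(\lambda_i,\lambda_i+t)\le\Delta q^*(t+1).$$
Since $d\to0$ and eventually $L/d\ge M$, the variable $D(x)$ lies between two positive constant multiples of $M$. ∎
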